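# The Minimax Complexity of Preference-Based Policy Selection with an Exact Planner and an Inexact Evaluator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise comparisons are needed to find an $\varepsilon$-optimal policy in multi-objective reinforcement learning when the learner can optimize weighted sums of the objectives but does not know the Pareto front. The Adaptive Grid algorithm of Cherukuri and Lala has exactly this access, and its stated rate is $\Theta(\varepsilon^{-m})$.

Our setting has $m+1$ bounded objectives, a linear utility with weights in a ball, and logistic comparisons of sharpness $\alpha\le1$. An evaluator reports value vectors with systematic error at most $\eta\le1$. Let $\kappa\in[6,\infty]$ bound the curvature at optimal points, let $L\in[1,\infty]$ bound the Lipschitz constant of the maximizer, and put $\omega=\min\{\eta,\sqrt{L\varepsilon}\}$. For small $\varepsilon$ and $\eta\gtrsim\varepsilon+\sqrt{\varepsilon/\kappa}\,\ln(1/\varepsilon)$, the minimax number of comparisons is

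$$\frac1{\alpha^2\varepsilon^2}\min\Big\{\Big(\frac\omega\varepsilon\Big)^{m},\ \Big(\frac{\kappa\omega^2}{\varepsilon}\Big)^{\frac{2m}{m+4}}\Big\},$$

up to logarithms and factors depending on $m$. For fixed $m$, $\alpha$ and finite $\kappa,L$, we cover every $\eta$: up to logarithms, the rate is $\varepsilon^{-1}\min\{e^{\Theta(\eta/\sqrt\varepsilon)},\varepsilon^{-1}\}$.

## 1 Introduction

A common way to adapt a multi-objective agent to a user is to tune its reward weights. The designer trains policies for two weight vectors, asks which policy the user prefers, and repeats. This loop never requires the designer to measure how well a policy does on each objective.

Cherukuri and Lala [4] propose such a loop as an alternative to reward recovery. Their algorithm calls a planner and a preference oracle, and it never reads a value vector. They state that $\Theta(\varepsilon^{-m})$ comparisons are necessary and sufficient on an $m$-dimensional front, with curvature and separation affecting only constants.

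If value vectors are known, the task is a parametric bandit problem, and about $\varepsilon^{-2}$ comparisons suffice in any fixed dimension. That fact does not tell us what the weight-tuning loop can achieve, or how accurately values must be measured before they help. We address both questions.

**Positioning within Literature.** Our model lies between linear and black-box bandits. The utility of the planner's output is a nonparametric function of the weights, but the planner's optimality constrains this function. The constraint lets a learner reach regret far below the error of its features. We know of no earlier minimax rates for this model.

**Contributions**

All results assume $m+1$ objectives, an exact planner and the comparison model of Section 3. The lower bounds assume $\kappa\ge6$ and small $\varepsilon$.

1. We prove the lower bound displayed in the abstract, for the range of $\eta$ given there (Theorem 4.3). It applies to all adaptive learners, even those that compare arbitrary randomized policies.
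2. We match it up to $\ln^2(1/\varepsilon)$ and factors depending on $m$, comparing only planner outputs (Theorem 4.4). Curvature changes the exponent. With no evaluator and no Lipschitz bound, a fixed curvature bound lowers it from $m+2$ to $2+\frac{2m}{m+4}<4$.
3. For fixed finite $\kappa$ and $L$, we show that the cost grows exponentially in $\eta/\sqrt\varepsilon$ as it passes from $\varepsilon^{-1}$ to $\varepsilon^{-2}$ (Theorem 4.5).
4. Under the assumptions of [4], with fixed constants and fronts that may have a boundary, the best exponent without an evaluator is $2+m/2$ (Section 5). It equals $m$ only when $m=4$.

## 2 Related Work

### 2.1 Preference Learning with Known Values

Shao et al. [17] elicit linear preferences over the policies of a known multi-objective MDP, and Ge et al. [6] learn linear utilities from comparisons of known vectors. Liu et al. [12] determine minimax simple regret for logistic bandits, and Maiti et al. [13] study the effect of arm geometry on $\varepsilon$-best arm identification. Rusmevichientong and Tsitsiklis [15] observed that a Lipschitz maximizer makes regret quadratic in the parameter error. All of these works use known features. We do not claim the resulting rates $\varepsilon^{-2}$ and $\varepsilon^{-1}$ at $\eta=0$ as new.

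### 2.2 Misspecified Features and Unknown Best Responses

Du et al. [5] and Lattimore et al. [10] show that improving substantially on error $\eta\sqrt d$ with $\eta$-misspecified features can take exponentially many samples. Their model has no planner for the true features.

Zhu et al. [18] study contract design against an unknown best-responding agent. They prove cumulative regret bounds $\Omega(T^{1-1/(m+2)})$ and $\tilde O(T^{1-1/(2m+1)})$ for a different objective. Their lower bound is the closest precedent for our case $\kappa=L=\infty$, $\eta=1$. Its exponent $m+2$ is also that of Lipschitz bandits [9].

### 2.3 Derivative-Free Optimization

Jamieson et al. [8] and Shamir [16] prove $\varepsilon^{-2}$ lower bounds for noisy optimization of smooth strongly convex functions. One term in our hard utilities has the same form as Shamir's perturbation. We realize it by deforming a Pareto front and bound the size of that deformation.

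Our localization step follows the use of ellipsoid methods with function values by Agarwal et al. [1], and of smoothed cuts by Lee and Valiant [11]. Our regret function need not be star-convex, so we construct the cuts differently. We also use the envelope theorem [14] and barycentric spanners [3].

## 3 Problem Setup

**Notation.** The Euclidean norm is $|\cdot|$, $B(a,r)$ is an open ball, and $\ell=\ln(1/\varepsilon)$. Positive constants $c,C$ may change between occurrences. They depend only on $m$ unless stated otherwise.

### Multi-Objective MDP

The MDP has $m+1$ objectives, and its rewards are hidden from the learner. We allow compact action sets, since finite MDPs have only polyhedral fronts. The weights are $w(\theta)=(2\cdot\mathbf 1+\theta,\,1)$, where $\theta$ lies in the closed unit ball $\Theta\subset\mathbb R^m$.

For a value vector $V$, we use the coordinates $x=V_{1:m}$ and $y=\langle w(0),V\rangle$. Then

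$$\langle w(\theta),V\rangle=\langle\theta,x\rangle+y.$$

Every policy satisfies $|x|\le1$ and $|y|\le1$.

### Planner and Evaluator

Given $\theta\in\Theta$, the *planner* returns a fixed policy $\pi(\theta)$ that is optimal for $w(\theta)$. Its value is $(x(\theta),y(\theta))$, and we write $h(\theta)=\langle\theta,x(\theta)\rangle+y(\theta)$.

Given a policy, the *evaluator* returns $(\hat x,\hat y)$ with $|\hat x-x|\le\eta$ and $|\hat y-y|\le\eta$, where $\eta\in[0,1]$. The error is a fixed, arbitrary function of the policy. At $\eta=1$ the evaluator may always return zero, which gives the access used by the algorithm of [4].

### Preference Oracle

The user has an unknown parameter $a\in\Theta$. The utility of $\pi(\theta)$ to this user is

$$F_a(\theta)=\langle a,x(\theta)\rangle+y(\theta)=h(\theta)+\langle x(\theta),a-\theta\rangle.\tag{1}$$

When two policies have utility gap $\Delta$, the first wins a comparison with probability $\sigma(\Delta)=1/(1+e^{-2\alpha\Delta})$, independently of the past. We assume $0<\alpha\le1$.

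### Regret and Sample Complexity

The regret of a policy is $h(a)$ minus its utility. A learner knows $m,\alpha,\eta$ and the bounds $\kappa,L$ defined below. It may make any finite number of planner and evaluator calls at no cost.

Let $T(\varepsilon)$ be the least comparison budget with which some learner has expected regret at most $\varepsilon$ on every instance that satisfies Assumptions 4.1 and 4.2.

## 4 Minimax Regret Framework

Fix $\kappa,L\in[1,\infty]$. Each assumption below holds automatically when its parameter is infinite.

**Assumption 4.1 (Curvature).** *For all $\theta,\theta'\in\Theta$, $\ \langle x(\theta)-x(\theta'),\theta-\theta'\rangle\ge|\theta-\theta'|^2/\kappa$.*

**Assumption 4.2 (Lipschitz Maximizer).** *For all $\theta,\theta'\in\Theta$, $\ |x(\theta)-x(\theta')|\le L|\theta-\theta'|$.*

To interpret Assumption 4.1, write the front as $y=-\varphi(x)$ with $\varphi$ convex. An interior optimum satisfies $\nabla\varphi(x(\theta))=\theta$. The assumption is then the co-coercivity form of the curvature bound $\nabla^2\varphi\preceq\kappa I$. A corner or rim point that is optimal for several weights counts as infinite curvature.

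### Geometric Parameters

Define

$$\omega=\min\{\eta,\sqrt{L\varepsilon}\},\qquad K=\frac{\kappa\omega^2}{\varepsilon},\qquad s=\min\Big\{\frac\omega\varepsilon,\ K^{\frac2{m+4}}\Big\},$$

with $s=0$ if $\omega=0$. Roughly, $\omega$ is the width of the largest nearly flat cap of the front that can be hidden from the evaluator. The quantity $s^m$ counts the cells of weight space that must be searched for this cap.

### Lower Bound: A Hidden Cap

**Theorem 4.3 (Minimax Lower Bound).** *There is $C_0=C_0(m)$ such that, if $\kappa\ge6$, $\varepsilon\le C_0^{-2}$ and $\eta\ge C_0(\varepsilon+\ell\sqrt{\varepsilon/\kappa})$, then*

$$T(\varepsilon)\ge\frac{c\,s^m}{\alpha^2\varepsilon^2}.$$

*Proof Sketch.*

1. *Cap.* Add a rounded cone centered at $a$ to $h$. This changes $F_a$ only within distance $O(\varepsilon/\omega)$ of $a$.
2. *Deformation.* On a curved front, distant comparisons would still reveal $a$. A term behaving like $\langle a,\theta-a\rangle\ln|\theta-a|$ cancels this signal, up to $O(r^2/\kappa)$ when $|a|\le r$.
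3. *Testing.* The learner must detect the remaining signal or search $(r\omega/\varepsilon)^m$ cells. We choose $r$ to balance the two costs.

The full proof is in Appendices A.2 and A.3.

### Upper Bound: Localize, Then Search

**Algorithm 1**

1. Put $r=\min\{1,\max(1,s)\,\varepsilon/\omega\}$. If $r<1$, use ellipsoid cuts to find a ball of radius $r$ containing $a$. Otherwise keep all of $\Theta$.
2. Cover the remaining weights by cells of radius about $\varepsilon/\omega$.
3. Choose one candidate per cell. If $\omega=\sqrt{L\varepsilon}$, take the center. Otherwise fit a local linear model using the evaluator and take its maximizer.
4. Compare every candidate with $\pi(0)$ and return the empirical best.

**Theorem 4.4 (Upper Bound).** *For all $\kappa,L\in[1,\infty]$, $\eta\in[0,1]$ and $\varepsilon\le1/2$,*

$$T(\varepsilon)\le\frac{C(1+s^m)\,\ell^2}{\alpha^2\varepsilon^2}.$$

*Proof Sketch.*

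- **Cuts:** Utility increases along every segment directed toward $a$. We test this property at the vertices of a small simplex. Weighting the tests by barycentric coordinates makes them sum to zero, so some vertex fails and can be cut off.
- **Cells:** Integrating $\hat x$ across a cell of radius $\rho$ gives a linear model with error $O(\eta\rho)$, rather than $O(\eta)$.

The full proof is in Appendix A.4.

### The Transition to the Parametric Rate

**Theorem 4.5 (Exponential Cost of Evaluation Error).** *Fix $\kappa\in[6,\infty)$ and $L\in[1,\infty)$. There are $c,C$, depending on $m,\kappa,L$, such that for all $\varepsilon\le c$ and $\eta\in[0,1]$,*

$$\frac{c}{\alpha^2\varepsilon}\min\Big\{e^{c\eta/\sqrt\varepsilon},\frac1\varepsilon\Big\}\ \le\ T(\varepsilon)\ \le\ \frac{C\ell^3}{\alpha^2\varepsilon}\min\Big\{e^{C\eta/\sqrt\varepsilon},\frac1\varepsilon\Big\}.$$

*Proof Sketch.* Our deformation hides a shift of $a$ by $\sqrt\varepsilon$ at all distances between $R$ and $1$. It moves value vectors by about $\sqrt\varepsilon\ln(1/R)$. Conversely, a suitable average over these distances reduces the effect of evaluator error from $\eta$ to $\eta/\ln(1/R)$. Appendix A.5 proves both bounds.

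**Discussion.** Table 1 lists special cases. In the range of Theorem 4.3, an evaluator with error above $\sqrt{L\varepsilon}$ is, up to logarithms, no better than having none.

| Evaluator error | $\kappa$ | $L$ | Comparisons |
|---|---|---|---|
| $C_0\varepsilon\le\eta\le1$ | $\infty$ | $\infty$ | $\varepsilon^{-2}(\eta/\varepsilon)^m$ |
| $\eta=1$ | $\infty$ | fixed | $\varepsilon^{-2}(L/\varepsilon)^{m/2}$ |
| $\eta=1$ | fixed | $\infty$ | $\varepsilon^{-2}(\kappa/\varepsilon)^{2m/(m+4)}$ |
| $\eta=1$ | fixed | fixed | $\varepsilon^{-2}(\kappa L)^{2m/(m+4)}$ |
| any $\eta$ | fixed | fixed | $\varepsilon^{-1}\min\{e^{\Theta(\eta/\sqrt\varepsilon)},\varepsilon^{-1}\}$ |

Table 1: Minimax rates up to logarithms, for fixed $m$ and $\alpha$, $\kappa\ge6$, and small $\varepsilon$.

## 5 Theoretical Illustration: A Tilted Paraboloid

### Example Setup

Let $\rho=\sqrt{12\varepsilon}\le1/2$ and $|a|\le1/2$. Take one state, discount factor zero, and action set $\Theta$. For action $\theta$, let $x$ be the projection of $\theta-a$ onto the ball $\{|x|\le\rho\}$, and let

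$$y=-\langle a,x\rangle-|x|^2/2.$$

This $x$ maximizes $\langle\theta-a,x\rangle-|x|^2/2$ over that ball. The planner can therefore return action $\theta$ on input $\theta$, whatever $a$ is.

In the original coordinates, the front is the paraboloid

$$V_{m+1}=-\langle2\cdot\mathbf1+a,x\rangle-|x|^2/2,\qquad|x|\le\rho.$$

Like the example in [4], it is a smooth manifold with boundary. Its principal curvatures are at most $1$, and its maximizer map is $C$-Lipschitz. Strong concavity gives the separation bound $\Delta_{\min}(t)\ge ct^2$. Hence Assumptions 4.1–4.3 of [4] hold with constants independent of $\varepsilon$.

Outside $B(a,\rho)$, the utility $F_a=-|x|^2/2$ equals $-6\varepsilon$, while its maximum is $0$. At least $\max\{2,c\varepsilon^{-m/2}\}$ choices of $a$ give disjoint balls. With the zero evaluator, Lemma A.1 shows that $c\alpha^{-2}\varepsilon^{-2-m/2}$ comparisons are necessary.

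### Conclusion

Theorem 4.4 with $\kappa=\infty$ matches this bound, up to logarithms, for every fixed $L$. We read $\Delta_{\min}$ as a constant, as the summary rate $\Theta(\varepsilon^{-m})$ of [4] does. For $m\le3$, no learner without an evaluator achieves that rate on all such fronts. For $m\ge5$, Algorithm 1 improves on it by a power of $\varepsilon$.

## 6 Discussion

The cost of tuning reward weights from comparisons depends on how well the front is known. With neither a curvature bound nor an evaluator, its exponent grows linearly with $m$. A fixed curvature bound at the optimal points keeps the exponent below four. When $\kappa$ and $L$ are both fixed, measuring values to accuracy $\sqrt\varepsilon$ saves a factor of about $1/\varepsilon$ in comparisons. This saving is lost, up to logarithms, once the error reaches $C\sqrt\varepsilon\ln(1/\varepsilon)$.

# Technical Appendix

## A Proofs

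### A.1 Basic Facts

**Regret.** Optimality of $\pi(\theta)$ gives $F_\theta(a)\le F_\theta(\theta)$. Therefore

$$F_a(a)-F_a(\theta)\le\langle a-\theta,x(a)-x(\theta)\rangle\le\min\{2|a-\theta|,\ L|a-\theta|^2\}.\tag{2}$$

**Monotonicity along segments.** Let $\theta_t=a+t(\theta-a)$ with $0<t<1$. Optimality of $\pi(\theta_t)$ and Assumption 4.1 give

$$F_a(\theta_t)-F_a(\theta)\ge\langle a-\theta_t,x(\theta_t)-x(\theta)\rangle\ge t(1-t)|\theta-a|^2/\kappa.\tag{3}$$

**Envelope formula.** The function $h$ is convex and Lipschitz, with subgradient $x(\theta)$ at $\theta$. For $\theta,\theta+e\in\Theta$,

$$h(\theta+e)-h(\theta)=\int_0^1\langle x(\theta+te),e\rangle\,dt.\tag{4}$$

The integrand is monotone. An $n$-point Riemann sum using $\hat x$ thus has error at most $(\eta+2/n)|e|$.

**Estimating gaps.** All gaps lie in $[-4,4]$, where $c\alpha\le\sigma'\le\alpha/2$. By Hoeffding's inequality, a gap can be estimated within $\xi\le1$ from $C\ell/(\alpha\xi)^2$ comparisons, with failure probability any fixed power of $\varepsilon$.

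Each algorithm below makes at most $\varepsilon^{-C}$ estimates. We choose constants so that all of them succeed with probability at least $1-\varepsilon/8$, and we stop any run that exceeds its budget. It then suffices to prove regret at most $\varepsilon/2$ when all estimates succeed.

### A.2 The Hard Instances

All hard instances have one state and discount factor zero, so policies are distributions over actions. The first lemma is the standard averaging argument for bandit lower bounds [2].

**Lemma A.1.** *Suppose $M\ge2$ instances, indexed by $a$, have the same actions, planner and evaluator. Let $F_a$ be their utility functions on actions. Suppose there are disjoint action sets $B_a$, a function $F_\circ$ and constants $d_a$ with*

$$|F_a-F_\circ-d_a|\le\beta+H\mathbf 1_{B_a}.$$

*Suppose also that every action outside $B_a$ has regret at least $6\varepsilon$ in instance $a$. Then expected regret at most $\varepsilon$ on all these instances requires at least $[18\alpha^2(\beta^2+H^2/M)]^{-1}$ comparisons.*

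*Proof.* Let $P_a$ and $P_\circ$ be the laws of the interaction when comparisons follow $F_a$ and $F_\circ$. Let $\hat\nu$ be the output policy.

The regret guarantee gives $\mathbb E_a\hat\nu(B_a)\ge5/6$. By disjointness, the average of $\mathbb E_\circ\hat\nu(B_a)$ over $a$ is at most $1/2$. The average total variation distance between $P_\circ$ and $P_a$ is therefore at least $1/3$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{KL}(P_\circ\|P_a)$ is at least $2/9$.

Logistic responses with gaps $\Delta,\Delta'$ have divergence at most $\alpha^2(\Delta-\Delta')^2/2$. A comparison of policies $\nu,\nu'$ thus contributes at most

$$\frac{\alpha^2}2\big(2\beta+H(\nu+\nu')(B_a)\big)^2\le\alpha^2\big(4\beta^2+2H^2(\nu+\nu')(B_a)\big).$$

The average over $a$ is at most $4\alpha^2(\beta^2+H^2/M)$. The chain rule under $P_\circ$ finishes the proof. □

**Lemma A.2.** *Let $\kappa\ge6$ and $A=2/\kappa$. Suppose $b\ge0$ and $0<\rho\le r\le R/3\le1/3$ satisfy*

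- *(a) $\Gamma:=b+Ar(2+\ln(1/R))\le\eta/4$;*
- *(b) $3A/2+3b/(2\rho)\le L$;*
- *(c) $A\rho^2/4+3b\rho/8\ge6\varepsilon$.*

*Then*

$$T(\varepsilon)\ge c\,\alpha^{-2}\big[(ArR)^2+(b\rho)^2(\rho/r)^m\big]^{-1}.$$

*Proof.* **Construction.** Let $\psi(t)=(3+6t^2-t^4)/8$ on $[0,1]$ and $\psi(t)=t$ for $t\ge1$. This function is $C^2$ and satisfies

$$0\le\psi'\le1,\qquad \psi''(t),\ \psi'(t)/t\in[0,3/2],\qquad\psi(t)-t\psi'(t)=\tfrac38(1-t^2)_+^2.$$

For $|a|\le r$, write $z=\theta-a$ and $\lambda(z)=\frac12\ln(1+|z|^2/R^2)$. Define

$$h_a(\theta)=\tfrac A2|\theta|^2+k(z)+n(z),\qquad k(z)=A\langle a,z\rangle\lambda(z),\qquad n(z)=b\rho\,\psi(|z|/\rho).$$

The actions are the points with $|\theta|\le3/2$, so $|z|\le2$. Action $\theta$ has value

$$x=\nabla h_a(\theta),\qquad y=h_a(\theta)-\langle\theta,\nabla h_a(\theta)\rangle.$$

The user's parameter is $a$. On input $\theta$, the planner returns action $\theta$. The evaluator reports $(A\theta,-A|\theta|^2/2)$, extended linearly to randomized policies. Neither depends on $a$.

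**Geometry.** We have $\nabla\lambda=z/(R^2+|z|^2)$ and $\|\nabla^2\lambda\|\le1/(R^2+|z|^2)$. Hence

$$\|\nabla^2k\|\le\frac{3Ar|z|}{R^2+|z|^2}\le\frac{3Ar}{2R}\le\frac A2.$$

Also $0\preceq\nabla^2n\preceq\frac{3b}{2\rho}I$. By (b), $\kappa^{-1}I\preceq\nabla^2h_a\preceq LI$. Convexity shows that the planner is exact, and the Hessian bounds give Assumptions 4.1 and 4.2.

**Utilities.** Write $Df=f-\langle\nabla f,z\rangle$, so that $F_a=Dh_a$. Put $F_\circ=-A|\theta|^2/2$ and $H=3b\rho/8$. Direct calculation gives

$$D\big(\tfrac A2|\theta|^2\big)=F_\circ+A|a|^2+A\langle a,z\rangle,$$

$$Dk=-\frac{A\langle a,z\rangle|z|^2}{R^2+|z|^2},\qquad Dn=H\Big(1-\frac{|z|^2}{\rho^2}\Big)_+^2.$$

Adding these,

$$F_a-F_\circ-A|a|^2=\frac{A\langle a,z\rangle R^2}{R^2+|z|^2}+H\Big(1-\frac{|z|^2}{\rho^2}\Big)_+^2.\tag{5}$$

The first term on the right is at most $ArR/2$ in absolute value.

**Evaluator error.** Since $\lambda\le1+\ln(1/R)$, we have $|x-\hat x|=|\nabla(k+n)|\le\Gamma$. Next,

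$$y-\hat y=D(k+n)-\langle a,\nabla(k+n)\rangle,$$

and $|D(k+n)|\le2Ar+b\le\Gamma$. So $|y-\hat y|\le2\Gamma$. By (a), both errors are at most $\eta$. Since $A\le1/3$ and $\Gamma\le1/4$, we also have $|x|,|y|\le1$.

**Testing.** The regret $h_a(a)-Dh_a(\theta)$ is the sum of the Bregman divergences of $\frac A2|\theta|^2+k$ and of $n$. For $|z|\ge\rho$, it is at least $A\rho^2/4+H\ge6\varepsilon$.

Let $a$ range over a maximal $2\rho$-separated subset of $\{|a|\le r\}$ that contains two antipodal boundary points. Its size is $M\ge\max\{2,(r/2\rho)^m\}$. By (5), Lemma A.1 applies with $B_a=B(a,\rho)$ and $\beta=ArR/2$. □

### A.3 Proof of Theorem 4.3

Take $C_0\ge384$. The hypotheses give $\omega/\varepsilon\ge C_0$, $K\ge1$ and $\ell\ge2$. Note that $3A/2\le1/2\le L/2$.

**Case $s\ge384$.** Choose

$$b=\frac\omega8,\qquad\rho=\frac{128\varepsilon}\omega,\qquad R=3r=\frac{s\varepsilon}\omega.$$

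Then $\rho/r=384/s\le1$ and $\varepsilon\le R\le1$. Condition (c) holds because $b\rho=16\varepsilon$. Condition (b) holds because $\omega^2\le L\varepsilon$.

If $\kappa=\infty$, then $A=0$. Otherwise, $s\le\sqrt K$ and $K\ge s^{(m+4)/2}$ give

$$Ar=\frac{2s\varepsilon}{3\kappa\omega}\le\sqrt{\varepsilon/\kappa},\qquad ArR=\frac{2\varepsilon s^2}{3K}\le\varepsilon s^{-m/2}.$$

In both cases $\Gamma\le\eta/8+2\ell\sqrt{\varepsilon/\kappa}\le\eta/4$, which is (a). Lemma A.2 gives $T(\varepsilon)\ge cs^m/(\alpha\varepsilon)^2$.

**Case $s<384$.** Now $K<384^{(m+4)/2}$, so $\kappa$ is finite. Choose $b=0$, $\rho=r=\sqrt{12\kappa\varepsilon}$ and $R=3r$. For large $C_0$,

$$R^2=108K(\varepsilon/\omega)^2\le1.$$

Conditions (b) and (c) hold. Since $Ar=\sqrt{48\varepsilon/\kappa}$ and $R\ge\varepsilon$, we have $\Gamma\le14\ell\sqrt{\varepsilon/\kappa}\le\eta/4$. Finally $ArR=72\varepsilon$, so Lemma A.2 gives $T(\varepsilon)\ge c/(\alpha\varepsilon)^2$. This suffices because $s^m\le C$. □

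### A.4 Proof of Theorem 4.4

We use the shallow-cut ellipsoid lemma [7, Chapter 3] in the following form. Shrink an ellipsoid $E$ about its center by the factor $1/(2m)$. If a halfspace misses some point of the shrunken ellipsoid, then its intersection with $E$ lies in a computable ellipsoid of volume at most $(1-c)\operatorname{vol}E$.

**Lemma A.3 (Localization).** *Let $r<1$ and $\kappa/r^2\le\varepsilon^{-C}$. When its estimates succeed, a procedure using $C\ell^2\kappa^2/(\alpha^2r^4)$ comparisons and no evaluator finds a closed ball of radius $r$ containing $a$.*

*Proof.* Fix a nondegenerate simplex with vertices $u_0,\dots,u_m$ of norm at most $1/(2m)$. Let $\lambda_i$ be its barycentric coordinates, let $q$ be a $C^1$ density supported in its interior, and put $q_i=\lambda_iq$.

For $z\in\Theta$, define $p_z(\theta)=\sigma(F_z(\theta)-F_z(0))$. Then $\|p_z-p_a\|_\infty\le\alpha|z-a|$.

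We maintain an ellipsoid $E=\{\theta_0+Pu:|u|\le1\}$ that contains $\Theta\cap B(a,\zeta)$, where $\zeta=cr^2/\kappa$ with $c$ small. Start from $E=\Theta$, and stop when $\|P\|\le r$. Suppose $\|P\|>r$, and let $z_i=\theta_0+Pu_i$. If some $z_i\notin\Theta$, cut with a halfspace that contains $\Theta$ and misses $z_i$.

Otherwise, write $z=\theta_0+Pu_z$ and define

$$S_i(z;p)=\int p(\theta_0+Pu)\,\operatorname{div}\big(q_i(u)(u-u_z)\big)\,du.$$

This is an affine function of $z$. Since $\sum_i\lambda_i(u)(u-u_i)=0$,

$$\sum_{i=0}^mS_i(z_i;p)=0\quad\text{for every }p.\tag{6}$$

Now let $z\in\Theta$. Apply (3) with $z$ in place of $a$, use $\sigma'\ge c\alpha$, and integrate against $q_i$. After a change of variables,

$$\int\Big[t^{-m}q_i\Big(u_z+\frac{u-u_z}t\Big)-q_i(u)\Big]p_z(\theta_0+Pu)\,du\ \ge\ \frac{c\alpha\,t(1-t)}\kappa\int q_i(u)\,|\theta_0+Pu-z|^2du.$$

Divide by $1-t$ and let $t\uparrow1$. The left side tends to $S_i(z;p_z)$ by dominated convergence. Each measure $q_i\,du$ is fixed and has nonsingular covariance, so the integral on the right is at least $c\|P\|^2$. Therefore

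$$S_i(z;p_z)\ge4\tau,\qquad\text{where }\tau=c\alpha r^2/\kappa.$$

For $z\in E\cap\Theta$, we have $|S_i(z;p_z)-S_i(z;p_a)|\le C\alpha|z-a|$. If the constant in $\zeta$ is small enough, it follows that

$$S_i(z;p_a)\ge3\tau\quad\text{for all }i\text{ and all }z\in\Theta\cap B(a,\zeta).\tag{7}$$

Draw $u$ uniformly from the simplex and compare $\pi(\theta_0+Pu)$ with $\pi(0)$. Multiplying the response by fixed bounded functions of $u$ gives unbiased estimates of the coefficients of each $S_i(\cdot\,;p_a)$, viewed as a function of $u_z$. So $C\ell/\tau^2$ comparisons give affine estimates $\hat S_i$ with error at most $\tau$ throughout $E$.

By (6), some $i$ has $\hat S_i(z_i)\le\tau$. By (7), the halfspace $\{\hat S_i\ge2\tau\}$ contains $\Theta\cap B(a,\zeta)$. It misses $z_i$, so we cut with it.

Each cut multiplies the volume by at most $1-c$, and the volume stays above $c\zeta^m$. The procedure therefore stops within $C\ell$ cuts. □

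**Lemma A.4 (One Cell).** *Let $\theta_0\in\Theta$, $\xi\le1$ and $\eta\rho\le\xi$. A procedure using $C\ell/(\alpha\xi)^2$ comparisons returns a policy whose regret is at most $(10m+30)\xi$, provided $|a-\theta_0|\le\rho$ and its estimates succeed.*

*Proof.* Let $N$ be a finite $\xi$-net of $\{\theta\in\Theta:|\theta-\theta_0|\le\rho\}$. For each $\theta\in N$, use (4) to compute $\hat h(\theta)$ within $2\xi$ of $h(\theta)-h(\theta_0)$. Define

$$f(\theta)=\big(\hat x(\theta),\ \hat h(\theta)-\langle\hat x(\theta),\theta\rangle,\ 1\big)\in\mathbb R^{m+2}.$$

By (1) and $|a-\theta|\le2\rho$, the gap $F_a(\theta)-F_a(0)$ is within $4\xi$ of

$$\big\langle f(\theta),\ (a,\ 1,\ h(\theta_0)-F_a(0))\big\rangle.$$

Among the vectors $f(\theta)$, choose a basis of their span with the largest volume. By Cramer's rule, every $f(\theta)$ has coefficients in $[-1,1]$ in this basis [3]. Estimate the gaps of the basis points within $\xi$, and extend linearly.

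Every predicted gap has error at most $4\xi+5(m+2)\xi$. By (2), some point of $N$ has regret at most $2\xi$. The point with the highest prediction therefore has regret at most $(10m+30)\xi$. □

*Proof of the theorem.* Put $\bar s=\max(1,s)$ and $\xi=\varepsilon/(40m+120)$. Let

$$r=\min\{1,\bar s\varepsilon/\omega\},\qquad\rho=\min\{1,\xi/\omega\},$$

with both equal to $1$ if $\omega=0$.

If $r<1$, then $\bar s<\omega/\varepsilon$, so $s=K^{2/(m+4)}$. It follows that

$$\frac{\kappa^2}{r^4}=\frac{K^2}{\bar s^4\varepsilon^2}\le\frac{\bar s^m}{\varepsilon^2}\le\varepsilon^{-m-2}.$$

Lemma A.3 thus applies within the claimed budget. If $r=1$, we keep all of $\Theta$.

Cover the remaining weights by at most $C\bar s^m$ balls of radius $\rho$ with centers in $\Theta$. If $\omega=\sqrt{L\varepsilon}$, then by (2) some center has regret at most $L\rho^2\le\varepsilon/4$. Otherwise $\omega=\eta$, and we run Lemma A.4 in every ball. Again, some candidate has regret at most $\varepsilon/4$.

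Estimate each candidate's gap to $\pi(0)$ within $\varepsilon/8$ and return the best. Its regret is at most $\varepsilon/2$. These steps use at most $C\bar s^m\ell/(\alpha\varepsilon)^2$ comparisons. □

### A.5 Proof of Theorem 4.5

In this section, constants depend on $m,\kappa,L$.

**Lower bound.** Let $A=2/\kappa$, $b=0$ and $\rho=r=\sqrt{12\kappa\varepsilon}$, which is at most $1/3$ for small $\varepsilon$. Put $t=\eta/(4Ar)$, a constant multiple of $\eta/\sqrt\varepsilon$.

If $t\ge2$, Lemma A.2 applies with $R=\max\{3r,e^{2-t}\}$. It gives

$$T(\varepsilon)\ge\frac c{(\alpha ArR)^2}\ge\frac c{\alpha^2\varepsilon}\min\{e^{2t},1/\varepsilon\}.$$

If $t<2$, give action $\theta\in\Theta$ the value $(A\theta,-A|\theta|^2/2)$ and use an exact evaluator. Take two antipodal parameters with $|a|=r$. With $F_\circ=-A|\theta|^2/2$, we have $|F_a-F_\circ|\le Ar$. Regret outside $B(a,r)$ is at least $Ar^2/2=12\varepsilon$. Lemma A.1 gives $T(\varepsilon)\ge c/(\alpha^2\varepsilon)$, which suffices since $e^{2t}\le e^4$.

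**Upper bound.** Define

$$\gamma=\frac1{8\kappa L},\quad c_1=\frac{3\gamma}{8\kappa},\quad\bar\eta=\max\{\eta,\sqrt\varepsilon\},\quad\Lambda=\frac{416\sqrt L}{c_1}\cdot\frac{\bar\eta}{\sqrt\varepsilon},\quad R=e^{-\Lambda}.$$

It suffices to prove $T(\varepsilon)\le C\ell^3\min\{e^{4\Lambda},1/\varepsilon\}/(\alpha^2\varepsilon)$.

If $e^{4\Lambda}\ge1/\varepsilon$, this follows from Theorem 4.4, because $s^m\le(\kappa L)^2$. So assume $e^{4\Lambda}<1/\varepsilon$. Then $\bar\eta/R\le\ell\varepsilon^{1/4}\le c_1/16$ for small $\varepsilon$.

We describe one round that improves a current estimate $\theta_0\in\Theta$. Fix a finite $\gamma^2$-net $Q\subset\Theta$. For $q\in Q$ and $t\in(0,1]$, put

$$e=q-\theta_0,\qquad\theta_t=\theta_0+te,\qquad g_q(t)=\frac{x(\theta_t)-x(\theta_0)}t.$$

*Step 1: the segments detect every direction.* Let $u$ be a unit vector, with its sign chosen so that $\langle u,\theta_0\rangle\le0$. Then $(1-\gamma^2)\theta_0+\gamma u\in\Theta$. Hence some $q$ has $|e-\gamma u|\le2\gamma^2$, and in particular $|e|\ge3\gamma/4$. Assumptions 4.1 and 4.2 give

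$$\langle g_q(t),u\rangle\ge\frac{|e|}\gamma\Big(\frac{|e|}\kappa-2L\gamma^2\Big)\ge c_1\qquad\text{for all }t\in(0,1].\tag{8}$$

*Step 2: averaging reduces the evaluator's error.* Fix $q$, and let $\phi(t)=h(\theta_t)-h(\theta_0)$. Its derivative $\phi'(t)=\langle x(\theta_t),e\rangle$ is Lipschitz. Since $|e|\le2$, evaluator calls on a fine grid give a piecewise linear $\hat\phi$ with $\hat\phi(0)=0$ and $|\hat\phi'-\phi'|\le3\bar\eta$.

Put $\chi=\phi-\hat\phi$ and $J(t)=\chi(t)/t-\chi'(t)$. By (1), for almost every $t$,

$$Z_q(t):=\frac{F_a(\theta_t)-F_a(\theta_0)}t-\frac{\hat\phi(t)}t+\hat\phi'(t)=\langle g_q(t),a-\theta_0\rangle+J(t).\tag{9}$$

We have $|J|\le6\bar\eta$. Draw $t$ from the density $1/(\Lambda t)$ on $[R,1]$. Since $J(t)/t=-(\chi(t)/t)'$,

$$|\mathbb EJ|=\frac1\Lambda\Big|\frac{\chi(R)}R-\chi(1)\Big|\le\frac{6\bar\eta}\Lambda.$$

By Hoeffding's inequality, the average of $J$ over $C\Lambda^2\ell$ independent draws is at most $12\bar\eta/\Lambda$ in absolute value. We count this event among the estimates of Appendix A.1.

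*Step 3: the update.* At each drawn $t$, estimate $F_a(\theta_t)-F_a(\theta_0)$ within $R\bar\eta/\Lambda$. Let $\hat Z_q$ be the average of the resulting estimates of $Z_q(t)$. Let $\hat g_q$ be the average of $g_q(t)$ over the same draws, with $\hat x$ in place of $x$. This replacement changes the average by at most $2\bar\eta/R\le c_1/8$.

By (9), for every $q$,

$$|\hat Z_q-\langle\hat g_q,a-\theta_0\rangle|\le\frac{13\bar\eta}\Lambda+\frac{c_1}8|a-\theta_0|.$$

By (8), $\max_q|\langle\hat g_q,u\rangle|\ge c_1/2$ for every unit vector $u$. Let $\theta^+$ minimize $\max_q|\hat Z_q-\langle\hat g_q,\theta-\theta_0\rangle|$ over $\theta\in\Theta$. The triangle inequality gives

$$|\theta^+-a|\le\frac{52\bar\eta}{c_1\Lambda}+\frac12|\theta_0-a|=\frac18\sqrt{\varepsilon/L}+\frac12|\theta_0-a|.$$

After $C\ell$ rounds, the error is at most $\frac12\sqrt{\varepsilon/L}$. By (2), the regret is then at most $\varepsilon/4$. The total number of comparisons is at most

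$$C\ell\cdot|Q|\,\Lambda^2\ell\cdot\ell\Big(\frac\Lambda{\alpha R\bar\eta}\Big)^2\le\frac{C\ell^3\Lambda^2e^{2\Lambda}}{\alpha^2\varepsilon}\le\frac{C\ell^3e^{4\Lambda}}{\alpha^2\varepsilon}.\qquad\square$$

### Limitations

- **Dimension:** We treat $m+1$ objectives and an $m$-dimensional weight set. We do not treat low-dimensional fronts with many more weight parameters, and we do not optimize factors depending on $m$.
- **Oracles:** The planner is exact, comparisons are unsaturated, and only comparisons are counted. The evaluator's error is systematic, so repeated calls do not remove it.
- **Remaining gaps:** Below the threshold on $\eta$ in Theorem 4.3, our lower bounds are stated only for fixed finite $\kappa$ and $L$. The constants in the two exponents of Theorem 4.5 are not matched.
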